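# Optimal Pruning of Stable Infinite-Dimensional Function Approximation for Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang (2026) stabilizes Q-learning by compressing Bellman updates to a possibly infinite latent space and reconstructing them with a nonexpansive map. We determine how much accuracy a large latent space can buy. Let $c$ be the coverage constant of the compression kernel. For any $D>2$, a random set of latent coordinates supports a new stable architecture whose representation error is at most $D$ times the original one, simultaneously for every Q-function. The size of this set does not depend on the latent geometry. We prove matching lower bounds: the worst-case number of coordinates that must be retained is unbounded for $D\le2$, is $\Theta(c^{-2}\log(1/c))$ for fixed $2<D\le3$, and is $\Theta(c^{-2})$ for fixed $D>3$. No other nonexpansive linear architecture improves the threshold two or, for $D<3$, the exponent two. The lower bounds also hold for the actual bias of the Bellman fixed point. As an application, when the stationary behavior law is known, the latent covering numbers in Wang's convergence bounds can be replaced by a polynomial in $1/c$, at the price of a factor $2+\epsilon$ in the bias bound.

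## 1 Introduction

Value-based reinforcement learning in a large state-action space needs an approximation scheme that is both expressive and compatible with the Bellman contraction. Wang (2026) obtains compatibility from two averaging operators. A compression map $\mathrm K$ sends a Q-function to a coefficient field on a compact metric space $\mathbb L$, and a reconstruction map $\Phi$ sends it back. The resulting algorithms converge to a function $q^*$ with

$$\|Q^*-q^*\|\le\frac{\mathcal E(Q^*)}{1-\gamma},\qquad \mathcal E(q):=\|q-\Phi\mathrm Kq\|. \tag{1.1}$$

Their statistical error involves two features of the architecture. One is the covering number of $\mathbb L$. The other is the coverage constant $c$, a lower bound on the stationary weight that each latent coordinate receives.

For hard state aggregation these features are linked, since there are at most $1/c$ cells. For overlapping kernels, the covering number can be arbitrarily large while $c$ stays fixed. This raises the question of whether the additional coordinates improve (1.1), and by how much.

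We study this question by pruning. We retain $J$ latent coordinates and choose a new stable reconstruction map. The pruning has *distortion* $D$ if it multiplies $\mathcal E(q)$ by at most $D$ for every $q$. No additive error is allowed, so exactly represented functions must remain so, and one pruning must serve all rewards and discount factors. Our main result identifies the worst-case width for every fixed $D$ as $c\to0$:

$$J_{\rm pr}(c,D)\asymp\begin{cases}\infty,&D\le2,\\ c^{-2}\log(1/c),&2<D\le3,\\ c^{-2},&D>3.\end{cases} \tag{1.2}$$

The threshold two persists if pruning is replaced by an arbitrary nonexpansive linear architecture. In this sense, an unlimited latent space is worth exactly a factor of two in representation error. The tabular count $1/c$, on the other hand, is insufficient at every fixed distortion.

The upper bounds use coverage twice. First, all functions with small representation error lie near a single space of dimension $O(1/c)$. Second, their coefficient fields are nearly maximal on sets of measure at least of order $c$. A sample that meets all these sets yields a positive reconstruction map by duality. One more averaging step lets us treat each typical coordinate separately, which removes the logarithm and costs one unit of distortion.

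### 1.1 Literature Review

**Stable approximate dynamic programming.** Nonexpansive averaging goes back to Gordon (1995); see also Ormoneit and Sen (2002) and Stachurski (2008). Rust (1997) studies random grids, and Barreto et al. (2016) compress kernel-based reinforcement learning to representative states. These reductions incur additive errors. Wang (2026), the closest work, measures a wide architecture by the number of its distinct kernels at a given resolution. Our bounds are multiplicative and do not involve that number.

**Core states and Markov chain compression.** Yang and Wang (2019), Zanette et al. (2019), and Shariff and Szepesvári (2020) work with anchor or core states whose features generate the others. Shariff and Szepesvári note that a minimal core set can be as large as the state space, and ask what structure makes small ones discoverable. We show that coverage gives small approximate core sets, found by sampling. Duan et al. (2020) compute approximations of transition matrices with low nonnegative rank. Fornace and Lindsey (2025) bound compression errors in spectral and nuclear norms. We are not aware of earlier width bounds for the relative sup-norm error considered here.

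**Nets and convex hulls.** We use the double-sampling proof of the $\epsilon$-net theorem (Haussler and Welzl, 1987). Naszódi (2019) applies that theorem to approximate convex bodies by polytopes. Counting predictors through perceptron updates follows Novikoff (1962) and Zhang (2002). Our logarithmic lower bound starts from Pach and Tardos (2013), and borrows coordinate stretching from them and direct sums from Kupavskii et al. (2016). The proof of Theorem 3(ii) is a spectral version of the rectangle method of communication complexity (Razborov, 1992).

## 2 Stable Architectures and Distortion

We adopt the model of Wang (2026). The state-action space $\mathbb Z$ is a compact metric space and rewards are bounded by one. The Bellman operator $\mathcal T$ is a $\gamma$-contraction on $C(\mathbb Z)$ with fixed point $Q^*$. The behavior chain has stationary law $\mu_b$. Norms without a subscript are sup norms, $\pi(f)$ denotes $\int f\,d\pi$, and $[n]=\{1,\dots,n\}$.

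An architecture consists of a compact metric space $(\mathbb L,\rho)$, a probability measure $\lambda$ on it, and measurable kernels $\phi\ge0$ and $\kappa\in[0,1]$. They define

$$\Phi\theta(z)=\int\phi(z,\ell)\theta(\ell)\,\lambda(d\ell),\qquad \mathrm Kq(\ell)=\mu_b(k_\ell q),\qquad k_\ell=\frac{\kappa(\ell,\cdot)}{\mu_b(\kappa(\ell,\cdot))}.$$

We impose Assumption 3 of Wang (2026) throughout, writing $c$ for the constant $c_\wedge$ there.

**Assumption 1 (Stability with coverage $c$).**

1. $\int\phi(z,\ell)\lambda(d\ell)\le1$ for all $z$.
2. $\mu_b(\kappa(\ell,\cdot))\ge c>0$ for all $\ell$.
3. $\kappa(\cdot,z)$ is $\rho$-Lipschitz, uniformly in $z$.
4. $\Phi$ maps $C(\mathbb L)$ into $C(\mathbb Z)$.

Put $\mathrm S=\Phi\mathrm K$, so that $\mathcal E(q)=\|q-\mathrm Sq\|$. The function $q^*$ is the fixed point of $\mathrm S\mathcal T$, and (1.1) is part of Proposition 3.1 of Wang (2026). By the third condition and the Arzelà–Ascoli theorem, $\mathrm K$ is a compact operator into $C(\mathbb L)$. This is our only use of that condition.

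**Definition 1 (Competitors and prunings).** A *competitor of width $J$* is a pair of linear nonexpansive maps $\mathrm K':C(\mathbb Z)\to\mathbb R^J$ and $\Phi':\mathbb R^J\to C(\mathbb Z)$. It has *distortion* $D\ge1$ if

$$\|q-\Phi'\mathrm K'q\|\le D\,\mathcal E(q)\qquad\text{for all }q\in C(\mathbb Z).$$

It is a *pruning* if $\mathrm K'q=(\mathrm Kq(\ell_j))_{j\le J}$ for some $\ell_j\in\mathbb L$, and $\Phi'\vartheta(z)=w(z)\cdot\vartheta$ for a continuous map $w$ into $\Delta:=\{w\in\mathbb R_+^J:\sum_jw_j\le1\}$.

A pruning again satisfies Assumption 1 with coverage $c$. To see this, give $[J]$ the discrete metric and the uniform measure, and take $\phi'(z,j)=Jw_j(z)$.

**Definition 2 (Worst-case widths).** Let $J_{\rm pr}(c,D)$ be the least $J$ such that every architecture with coverage $c$, over every $(\mathbb Z,\mu_b)$, has a pruning of width at most $J$ and distortion $D$. It is infinite if no such $J$ exists. Define $J_{\rm all}(c,D)\le J_{\rm pr}(c,D)$ in the same way using all competitors.

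## 3 Width Attained by Random Pruning

Adjoin a null coordinate $\partial$ to form $\bar{\mathbb L}=\mathbb L\cup\{\partial\}$, with $k_\partial=0$ and hence $\mathrm Kq(\partial)=0$. Complete $\phi(z,\ell)\lambda(d\ell)$ to a probability measure $\bar\Phi(z,\cdot)$ by placing the missing mass at $\partial$. Define

$$\bar\lambda=\int\bar\Phi(z,\cdot)\,\mu_b(dz).$$

A draw from $\bar\lambda$ is a coordinate used to reconstruct a stationary state-action pair. Draws equal to $\partial$ are discarded when the pruning is formed.

**Theorem 1 (Random pruning).** *Let $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and draw $\ell_1,\dots,\ell_J$ independently from a law $\nu$. In each case below, with probability at least $1-\delta$, these coordinates support a pruning with the stated distortion. The constant $A$ is absolute, and $A_\epsilon$ depends only on $\epsilon$.*

*(i) Distortion $2+\epsilon$, if $\nu=\bar\lambda$ and*

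$$J\ge\frac{A}{c\epsilon^2}\left(\frac1c\log\frac2{c\epsilon}+\log\frac1\delta\right).$$

*(ii) Any given distortion $D\ge3+\epsilon$, if $\nu=\bar\lambda$ and*

$$J\ge A_\epsilon\left(\frac1{c^2D}+\frac1c\log\frac2{c\delta}\right).$$

*(iii) Distortion $1+\epsilon$, if $\phi\le B$ for some $B\ge1$, $\nu=(B\lambda+\delta_\partial)/(B+1)$, and*

$$J\ge\frac{AB}{\epsilon^2}\left(\frac1c\log\frac{2B}\epsilon+\log\frac1\delta\right).$$

**Remark 1.** Neither $\rho$ nor the Lipschitz constant of $\kappa$ enters these bounds. The retained kernels need not approximate the discarded ones. The new reconstruction map depends on the MDP only through $\mu_b$, a dependence that we discuss in Section 7.3.

## 4 Proof of Theorem 1

The argument has four steps.

1. Reduce the construction of $\Phi'$ to estimating the maxima of coefficient fields.
2. Show that a random sample meets all large level sets of these fields.
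3. Apply this at several scales to prove (i) and (iii).
4. Apply it to one typical coordinate at a time to prove (ii).

Set $\ell_0=\partial$ and $\widehat M(q)=\max_{0\le j\le J}\mathrm Kq(\ell_j)$. For $\ell\in\mathbb L$, define the probability measure

$$\Lambda_\ell=\int k_\ell(z)\bar\Phi(z,\cdot)\,\mu_b(dz).$$

Since $k_\ell\le1/c$ and $\Lambda_\ell(\mathrm Kq)=\mathrm K\mathrm Sq(\ell)$, we have

$$\Lambda_\ell\le\bar\lambda/c,\qquad|\Lambda_\ell(\mathrm Kq)-\mathrm Kq(\ell)|\le\mathcal E(q). \tag{4.1}$$

### 4.1 From Maxima to Reconstruction

**Lemma 1 (Duality).** *Let $t\in\{1,2\}$ and $a\ge0$. Suppose that $\max_z\mathrm S^tq(z)\le\widehat M(q)+a\mathcal E(q)$ for all $q$. Then, for every $\eta>0$, the coordinates support a pruning with distortion $t+a+\eta$.*

*Proof.* Fix $z$. The set $\Delta$ is compact and convex, so the minimax theorem gives

$$\min_{w\in\Delta}\sup_{\mathcal E(q)\le1}\{\mathrm S^tq(z)-w\cdot\mathrm K'q\}=\sup_{\mathcal E(q)\le1}\{\mathrm S^tq(z)-\widehat M(q)\}\le a.$$

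By symmetry and scaling, a minimizer $w^z$ satisfies

$$|\mathrm S^tq(z)-w^z\cdot\mathrm K'q|\le a\mathcal E(q)\qquad\text{for all }q. \tag{4.2}$$

Lemma 5 in Appendix B makes the weights continuous in $z$, with $a+\eta$ in place of $a$. Finally, $\|q-\mathrm S^tq\|\le t\mathcal E(q)$. ∎

### 4.2 A Net Theorem for Coefficient Fields

The set $\{q:\mathcal E(q)<1\}$ may be unbounded. We split it into a finite-dimensional part and a bounded part.

On $L^2(\mu_b)$, the operator $\mathrm S$ has a kernel with values in $[0,1/c]$ and row integrals at most one. Its squared Hilbert–Schmidt norm is therefore at most $1/c$. Let $\mathrm S_1$ retain the singular values above $1/2$. Then $\mathrm S_1$ has rank at most $4/c$, and $\mathrm R=(I-\mathrm S+\mathrm S_1)^{-1}$ has norm at most two. Let $V$ be the range of $\mathrm R\mathrm S_1$. The identity $q=\mathrm R\mathrm S_1q+\mathrm R(q-\mathrm Sq)$ gives

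$$q=v+u,\qquad v\in V,\qquad\dim V\le4/c,\qquad\|u\|_2\le2\mathcal E(q). \tag{4.3}$$

Also, $\mathrm Kq(\ell)=\langle k_\ell,q\rangle$ and $\|k_\ell\|_2^2\le1/c$.

**Lemma 2 (Nets with a margin).** *There is an absolute constant $A_0$ with the following property. Let $a\in(0,2]$ and $p\in(0,1]$. Let $y_1,\dots,y_n$ be independent draws from any law $\pi$ on $\bar{\mathbb L}$, where $n\ge A_0(ca^2p)^{-1}\log(2/p)$. With probability at least $1-2e^{-np/4}$, for all $s\in\mathbb R$ and all $q$ with $\mathcal E(q)<1$,*

$$\pi\{\mathrm Kq>s+a\}>p\quad\Longrightarrow\quad\max_i\mathrm Kq(y_i)\ge s.$$

*Proof.* Put $d=\lceil20/(ca^2)\rceil$. For large $A_0$ we have $n\ge d$ and $np\ge8$.

Fix any $2n$ points, with kernels $k_1,\dots,k_{2n}$. We first construct a family of at most $G=(5en/d)^{2d}$ subsets of $[2n]$ such that each pair $(q,s)$ has a member $I$ with

$$\{i:\langle k_i,q\rangle>s+a\}\subseteq I\subseteq\{i:\langle k_i,q\rangle>s\}. \tag{4.4}$$

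Write $q=v+u$ as in (4.3), and start from $u'=0$. Whenever $|\langle k_i,u-u'\rangle|>a/2$ for some $i$, add $\pm(ca/2)k_i$ to $u'$, using the sign of this inner product. Each update lowers $\|u-u'\|_2^2$ by at least $ca^2/4$. The procedure thus stops within $d$ updates and has at most $\binom{4n+d}{d}\le(5en/d)^d$ possible outputs.

The set $I=\{i:\langle k_i,v+u'\rangle>s+a/2\}$ satisfies (4.4). For fixed $u'$, these are the positivity sets of an affine space of functions of dimension at most $4/c+1\le d$. Such a family has VC dimension at most $d$ (Wenocur and Dudley, 1981). By Sauer's lemma it has at most $(2en/d)^d$ members, which proves the count.

Violations of the lemma form an open set of pairs $(q,s)$, so we may restrict to a countable dense set. Given a violation, draw $n$ further points. By Chebyshev's inequality, with probability at least $1/2$, at least $np/2$ of them satisfy $\mathrm Kq>s+a$. In that case some $I$ of size at least $np/2$ lies entirely in the second sample.

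Now swap the $i$th points of the two samples independently with probability $1/2$. A fixed $I$ of this size lies in the second sample with probability at most $2^{-np/2}$. The failure probability is therefore at most $2G\,2^{-np/2}$. Since $n/d\ge(A_0/24)p^{-1}\log(2/p)$, a large $A_0$ gives $\log G\le0.09\,np$, and the claim follows. ∎

### 4.3 Proof of Parts (i) and (iii)

Let $(t,\bar B)=(2,1/c)$ in case (i) and $(t,\bar B)=(1,B+1)$ in case (iii). Write $\theta=\mathrm Kq$. Let $M$ be the maximum of zero and the supremum of $\pi(\theta)$ over probability measures $\pi\le\bar B\nu$. In both cases,

$$\mathrm S^tq\le M,\qquad\theta\le M+\mathcal E(q). \tag{4.5}$$

In case (i), this follows from (4.1), which gives $\mathrm K\mathrm Sq\le M$. In case (iii), we have $\bar\Phi(z,\cdot)\le\bar B\nu$, so $\mathrm Sq\le M$ and $q\le M+\mathcal E(q)$.

For each $i\ge0$ with $a_i:=2^{i-1}\epsilon\le2$, apply Lemma 2 with margin $a_i$ and $p_i=\epsilon^2/(16\bar Ba_i^2)$. The $p_i$ form a geometric sequence bounded below by $\epsilon^2/(64\bar B)$. For large $A$, the assumed $J$ meets every sample-size requirement and gives $\sum_i2e^{-Jp_i/4}\le\delta$. We work on the event that all these applications succeed.

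Suppose that $\mathcal E(q)<1$ and $M>0$, and put $s=M-\epsilon$. The definition of $M$ gives

$$M\le s+\epsilon/2+\bar B\,\nu\big((\theta-s-\epsilon/2)_+\big).$$

Since $\theta\le s+2$ by (4.5),

$$\frac{\epsilon}{2\bar B}\le\int_{\epsilon/2}^2\nu\{\theta>s+x\}\,dx\le\sum_ia_i\,\nu\{\theta>s+a_i\}.$$

However, $\sum_ia_ip_i\le\epsilon/(4\bar B)$. Hence $\nu\{\theta>s+a_i\}>p_i$ for some $i$, and so $\widehat M(q)\ge M-\epsilon$. This also holds trivially when $M=0$.

Scaling gives $M\le\widehat M(q)+\epsilon\mathcal E(q)$ for all $q$. By (4.5) and Lemma 1, distortion $t+2\epsilon$ is attained. Replacing $\epsilon$ by $\epsilon/2$ proves (i) and (iii).

### 4.4 Proof of Part (ii)

Call a pair $(q,M)$ *admissible* if $h:=M-\mathrm Kq$ is nonnegative on $\bar{\mathbb L}$. Admissible pairs form a convex cone. This lets us use samples that are too small for Lemma 2.

**Lemma 3 (Small samples).** *Let $r,n\ge1$ be integers with $rn\ge2A_0c^{-1}\epsilon^{-3}\log(4/\epsilon)$. Let $y_1,\dots,y_n$ be independent draws from $\pi$. With probability at least $1-2e^{-n\epsilon/8}$, every admissible pair satisfies*

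$$\min_ih(y_i)\le r\,\Psi(q,M),\qquad\Psi(q,M):=(1+\epsilon)\pi(h)+\epsilon\mathcal E(q).$$

*Proof.* First let $r=1$ and $\mathcal E(q)<1$. For $x>(1+\epsilon)\pi(h)$, Markov's inequality gives $\pi\{h<x\}>\epsilon/2$. Lemma 2 with $a=\epsilon$ and $p=\epsilon/2$ yields $\min_ih(y_i)\le x+\epsilon$. Letting $x$ decrease and then scaling proves this case.

For general $r$, let $P$ be the failure probability, and draw $r$ independent samples of size $n$. With probability $P^r$, each has a violating pair. Scale each pair so that $h$ has minimum one on its own sample, and hence $\Psi<1/r$. The sum of these pairs is admissible. It has $h\ge1$ at all $rn$ points, and $\Psi<1$ by subadditivity. The first case gives $P^r\le2e^{-rn\epsilon/8}$. ∎

Call $\ell\in\bar{\mathbb L}$ *good* if every admissible pair satisfies

$$\min_{0\le j\le J}h(\ell_j)\le r\big[(1+\epsilon)h(\ell)+(1+2\epsilon)\mathcal E(q)\big]. \tag{4.6}$$

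By separability, this condition is jointly measurable in $\ell$ and the sample. The point $\partial$ is always good.

Fix $\ell\in\mathbb L$, and accept each $\ell_j$ with probability $c\,(d\Lambda_\ell/d\bar\lambda)(\ell_j)$, which is at most one by (4.1). The accepted points are independent draws from $\Lambda_\ell$, and their number is binomial with parameters $(J,c)$. There are at least $n=\lfloor cJ/2\rfloor$ of them except with probability $e^{-n/4}$. If $n$ meets the requirement of Lemma 3, that lemma and (4.1) show that $\ell$ is good with probability at least $1-3e^{-n\epsilon/8}$.

Suppose also that $n\ge8\epsilon^{-1}\log(6/(c\epsilon\delta))$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the points that are not good have $\bar\lambda$-measure at most $c\epsilon/2$. We work on this event.

Given $q$, take $M=\max_{\bar{\mathbb L}}\mathrm Kq$. If $M>0$, it is attained at some $\ell^\circ\in\mathbb L$. By (4.1), $\Lambda_{\ell^\circ}(h)\le\mathcal E(q)$, and the good points have $\Lambda_{\ell^\circ}$-measure at least $1-\epsilon/2\ge1/(1+\epsilon)$. Some good point therefore has $h(\ell)\le(1+\epsilon)\mathcal E(q)$. Substituting in (4.6) gives

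$$\mathrm Sq\le M\le\widehat M(q)+r(2+5\epsilon)\mathcal E(q).$$

The same bound is trivial if $M=0$. Lemma 1 yields distortion $1+r(2+6\epsilon)$.

Finally, replace $\epsilon$ by $\epsilon/6$ and take $r=\lfloor(D-1)/(2+\epsilon)\rfloor\ge D/9$. Both requirements on $n$ follow from the assumed bound on $J$. This completes the proof of Theorem 1. ∎

## 5 Lower Bounds on the Width

The next theorem shows that no rule for selecting coordinates improves the orders attained by random sampling in (1.2).

**Theorem 2 (Lower bounds for pruning).** *There are absolute constants $b,c_0>0$ such that the following hold for $c\le c_0$.*

*(i) $J_{\rm pr}(c,2+\epsilon)\ge b\,c^{-2}\epsilon^{-2}$ for $0<\epsilon\le1/10$.*

*(ii) $J_{\rm pr}(c,3)\ge b\,c^{-2}\log(1/c)$.*

*(iii) $J_{\rm pr}(c,D)\ge b\,c^{-2}/D$ for $1\le D\le1/(8c)$.*

Since $J_{\rm pr}$ is nonincreasing in $D$, Theorems 1 and 2 give the following classification.

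**Corollary 2.1 (Optimal width).** *Relation (1.2) holds, with constants depending only on $D$. Moreover, for small $c$, we have $J_{\rm pr}(c,D)\asymp c^{-2}/D$ with absolute constants throughout the range $4\le D\le1/(c\log(1/c))$.*

We next allow the competitor to use entirely new kernels, including signed ones.

**Theorem 3 (Lower bounds for all competitors).**

*(i) If $c\le1/4$ and $D<2$, then $J_{\rm all}(c,D)=\infty$.*

*(ii) For every integer $k\ge2$ and every $D<k+1$, there is $b_{k,D}>0$ such that $J_{\rm all}(c,D)\ge b_{k,D}\,c^{-k/(k-1)}$ for all sufficiently small $c$.*

Taking $k=2$ shows that, for $2<D<3$, redesigning the architecture saves at most a logarithmic factor over pruning. For $D\ge3$, our bounds do not determine the exponent of $J_{\rm all}$. Theorem 3 is proved in Appendix A.

All our examples have one state and finitely many actions, which the behavior policy draws independently from $\mu_b$. Each is specified by a stochastic matrix $\mathrm S$ on $\mathbb Z$ with

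$$\mathrm S(z,y)\le\mu_b(y)/c. \tag{5.1}$$

Such a matrix defines an architecture with coverage $c$: take $\mathbb L=\mathbb Z$, $\Phi=I$, and $\kappa(\ell,y)=c\,\mathrm S(\ell,y)/\mu_b(y)$.

For each $\mathrm K'$ of insufficient width, we construct a *witness*, meaning a function $q$ with

$$\|q\|-\|\mathrm K'q\|>D\,\mathcal E(q). \tag{5.2}$$

A witness excludes distortion $D$ for every nonexpansive $\Phi'$. It also shows that the loss appears in the learned Q-function itself.

**Lemma 4 (Witnesses force bias).** *Suppose (5.2) holds in such an example. There is a reward bounded by one such that, for every $\gamma$ and every nonexpansive $\Phi'$, the fixed point $q'$ of $\Phi'\mathrm K'\mathcal T$ satisfies*

$$\|Q^*-q'\|>\frac{D\,\mathcal E(Q^*)}{1-\gamma}\ge D\,\|Q^*-q^*\|.$$

*Proof.* Take the reward $r=\pm q/\|q\|$, with the sign chosen so that $\max r=1$. Then $Q^*=r+\gamma/(1-\gamma)$, so $\|Q^*\|=1/(1-\gamma)$ and $\mathcal E(Q^*)=\mathcal E(r)$. Since $\mathcal Tq'=r+\gamma\max q'$, we have $\|q'\|\le\|\mathrm K'r\|+\gamma\|q'\|$. Thus $\|Q^*-q'\|\ge(1-\|\mathrm K'r\|)/(1-\gamma)$. Now apply (5.2) and (1.1). ∎

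## 6 Proof of Theorem 2

A pruning retains $J$ rows of $\mathrm S$. It suffices to find $q$ with

$$\max q-\max_{1\le j\le J}\mathrm Sq(\ell_j)>D\,\mathcal E(q), \tag{6.1}$$

because $q+\|q\|$ is then a witness. We describe each $\mathrm S$ as a Markov chain on $\mathbb Z$. This chain belongs to the architecture and is distinct from the behavior chain.

### 6.1 Distortion Close to Two

Put $g=\lfloor1/(3c)\rfloor$, $p=1/g$, $s=\lfloor(5\epsilon)^{-2}\rfloor\ge4$, $n=gs$, and $N=g^2s$. Take $c_0$ small enough that $p\le2^{-10}$. The space $\mathbb Z$ has three blocks, each of $\mu_b$-mass $1/3$:

- the $n$-element subsets of $[N]$, weighted uniformly;
- the points of $[N]$, weighted uniformly;
- the cube $\{0,1\}^N$, weighted by the product Bernoulli$(p)$ law.

A subset moves to a uniformly chosen element. A point $y$ moves to a cube element $\omega$ drawn from the product law conditioned on $\omega_y=1$. A cube element moves according to the product law. Condition (5.1) holds because $g\le1/(3c)$.

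Suppose that $J\le N/2$ rows are retained. Choose $U$ uniformly among the $n$-element sets of unretained points. For each retained subset $U'$,

$$P(|U\cap U'|\ge n/4)\le2^n(2p)^{n/4}\le p^{n/8}.$$

Since $Jp^{n/8}\le(n/2)p^{n/8-1}<1$, we can fix $U$ for which all these intersections are smaller than $n/4$.

On the cube, put $X=\sum_{y\in U}\omega_y-s$ and $q=(\operatorname{sgn}X-E\operatorname{sgn}X)/2$. Then $|q|\le1$ and $Eq=0$. By independence, $\mathrm Sq(y)=0$ for $y\notin U$. By symmetry, $\mathrm Sq$ has a common value $\beta\le1$ on $U$, namely

$$\beta=E[qX]/s=E|X|/(2s).$$

The variance $\sigma^2=s(1-p)$ of $X$ is at least one, so $EX^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $E|X|\ge\sigma/2$. Hence $\beta>1/(5\sqrt s)\ge\epsilon$.

Set $q(y)=1+\beta$ for $y\in U$, set $q(y)=-1$ for the other points, and set $q=1+\mathrm Sq$ on subsets. Then $\mathcal E(q)\le1$ and $q(U)=2+\beta$. Retained points and cube elements have $\mathrm Sq=0$. Retained subsets have $\mathrm Sq\le2/4-3/4<0$. Thus (6.1) holds with $D=2+\epsilon$, which proves (i).

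### 6.2 The Logarithm at Distortion Three

We use the following theorem of Pach and Tardos (2013). There is an absolute $b_1>0$ such that, for all sufficiently small $p$, some finite $X\subset\mathbb R^4$ has this property: a subset of $X$ that meets every orthant $\{x:x\le a\}$ containing at least $p|X|$ points of $X$ has size at least $n_0:=b_1p^{-1}\log(1/p)$.

Take $p=10c$, $m=\lfloor1/(20c)\rfloor$, and an integer $N>mn_0/2$. Let $R$ be sufficiently large in terms of $m$, $|X|$, and $N$. For $a\in\mathbb R^4$ and $s\in[4]$, put $n_s(a)=|\{x\in X:x_s\le a_s\}|$. We use five blocks, each weighted uniformly with total mass $1/5$.

- *Subsets* are the sets $U\subseteq[m]\times X$ with $|U|\ge5cm|X|$. Each moves to a uniformly chosen element.
- *Points* are the pairs $(i,x)\in[m]\times X$. Such a point moves to the sink $o_{i,s}$ with probability $R^{n_s(x)-|X|-1}$ for each $s\in[4]$. Otherwise it moves to a uniform relay.
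- *Relays* are the elements $u\in[N]$. Each moves uniformly to $\{\omega:\omega_u=1\}$ in the cube.
- The *cube* is $\{-1,1\}^N$. Its elements move uniformly within it.
- The $4m$ *sinks* $o_{i,s}$ are absorbing.

Each sink has mass at least $c$, and so does the set of elements of each subset. Hence (5.1) holds.

Suppose that $J<mn_0/2$. Let $Y$ contain the retained points and one element of each retained subset, so that $|Y|\le J$. At least half of the copies $\{i\}\times X$ contain fewer than $n_0$ elements of $Y$. In each of these, choose an orthant with corner $a^i$ that avoids $Y$ and contains at least $p|X|$ points. In the other copies, choose an orthant containing no points. Then

$$U=\{(i,x):x\le a^i\}$$

belongs to the first block and is disjoint from $Y$.

Choose an unretained relay $u_0$. Define

$$q(\omega)=\omega_{u_0},\qquad q(o_{i,s})=-R^{|X|+1/2-n_s(a^i)},$$

and then set $q=1+\mathrm Sq$ successively on relays, points, and subsets. We have $\mathcal E(q)=1$ and $\mathrm Sq(u)=\mathbf 1\{u=u_0\}$. The average of $q$ over relays is $1+1/N$.

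The sinks contribute $-\sum_sR^{n_s(x)-n_s(a^i)-1/2}$ to $\mathrm Sq(i,x)$. Moreover, $x_s\le a^i_s$ exactly when $n_s(x)\le n_s(a^i)$. For large $R$, every point $y$ therefore satisfies

$$\begin{aligned}\mathrm Sq(y)&\ge(1-4/R)(1+1/N)-4R^{-1/2}>1&&\text{if }y\in U,\\ \mathrm Sq(y)&\le2-R^{1/2}\le0&&\text{if }y\notin U.\end{aligned}$$

It follows that $q(U)>3$. Every point has $q\le3$, and every retained subset contains a point outside $U$. Retained subsets thus have $\mathrm Sq\le3-R^{1/2}/(m|X|)\le0$. All other retained rows also have $\mathrm Sq\le0$. This gives (6.1) with $D=3$ and proves (ii).

### 6.3 Large Distortion

Let $m=\lfloor1/(2c)\rfloor$. Take points $(i,j)\in[m]^2$ of mass $1/(2m^2)$ and absorbing sinks $o_1,\dots,o_m$ of mass $1/(2m)$. The point $(i,j)$ moves to $o_j$ with probability $1/m$. Otherwise it moves uniformly within its class $\{i\}\times[m]$. This satisfies (5.1).

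Suppose that $J<m^2/D-m$. For some class $i$, the set $W=\{j:(i,j)\text{ is retained}\}$ satisfies $|W|+1<m/D$. Define

$$h(o_j)=1+m\mathbf 1_W(j),\qquad h(i,j)=\mathbf 1_W(j).$$

On the other classes, let $h$ be the expected value of $h$ at absorption. There, and on the sinks, $\mathrm Sh=h\ge1$. On class $i$,

$$\mathrm Sh-h=\left(1-\frac1m\right)\frac{|W|}m+\frac1m\in(0,1/D).$$

Every retained row has $\mathrm Sh\ge1$, while $\min h=0$. Hence $q=-h$ satisfies (6.1). Since $D\le m/2$, the required width is at least $m^2/D-m\ge m^2/(2D)$. This proves (iii). ∎

## 7 Applications to Learning and Architectures

### 7.1 Convergence Bounds without Latent Entropy

Fix a pruning from Theorem 1(i) with $\log J=O(\log(2/(c\epsilon)))$. Both algorithms of Wang (2026) can be run on its $J$ coefficients. For example, under the mixing, initialization, and step-size assumptions of that paper, its Corollary 2.1(i) applies to the normalized iterates $\theta_n^{\rm N}$. Together with (1.1), it gives, with probability at least $1-\delta$ and for all $n$ beyond the burn-in,

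$$\|\Phi'\theta_n^{\rm N}-Q^*\|\le\frac{(2+\epsilon)\mathcal E(Q^*)}{1-\gamma}+\frac{370\,t_{\rm mix}}{c(1-\gamma)^2}\sqrt{\frac{\alpha(\mathcal L_n+\log J)}{n+n_0}}+O(n^{-1}).$$

Here $t_{\rm mix}$ is the mixing time, the step size is $\alpha/(n+n_0)$, and $\mathcal L_n=\log(50\pi^2\alpha^2\log^2(e(n+n_0))/\delta)$. The first term uses the representation error of the original architecture. The other terms and the burn-in do not depend on its latent geometry. By Theorem 3(i) and Lemma 4, no width depending only on $c$ permits a constant below two in the first term.

### 7.2 Frozen Networks

The pretrained architecture in Section 8.2 of Wang (2026) has $\phi\le1$ and uniform $\lambda$. By Theorem 1(iii), a uniform sample of $O(c^{-1}\epsilon^{-2}\log(2/\epsilon))$ neurons attains distortion $1+\epsilon$ with high constant probability. The activation patterns need not form clusters. This reduces the number of learned coefficients, although evaluating the new weights $w_j(z)$ may still require the full network.

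### 7.3 Dependence on the Behavior Law

Selecting the coordinates requires only stationary samples, but the reconstruction weights use $\mu_b$. They can instead be built from an estimate $\hat\mu$ with coverage $c/2$ and compression map $\hat{\mathrm K}$. Applying Theorem 1 to $\hat\mu$ and using the triangle inequality twice gives

$$\|q-\Phi'\mathrm K'q\|\le D\,\mathcal E(q)+(D+1)\|(\hat{\mathrm K}-\mathrm K)q\|,$$

where $\mathrm K'$ uses the true law. Latent geometry then matters only through the last term. We make no claim about the time needed to compute the weights.

Some information about $\mu_b$ is necessary. Consider one state with actions $(i,\sigma)\in[N]\times\{0,1\}$ and $i\in[N]$, and take $\Phi=I$. Let $\kappa((i,\sigma),\cdot)$ be the indicator of $[N]\times\{\sigma\}$. Let $\kappa(i,\cdot)$ be the indicator of $([N]\times\{0\})\cup\{(i,1)\}$. The law $\mu^j$ that is uniform on $\{(j,0),(j,1),j\}$ gives coverage $1/3$.

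Under $\mu^j$, the reward $r(i,\sigma)=\sigma$, $r(i)=\tfrac12\mathbf 1\{i=j\}$ has $\mathcal E(Q^*)=0$. The $N$ resulting functions $Q^*=r+\gamma/(1-\gamma)$ are linearly independent. A single reconstruction map with finite distortion under all these laws must contain them in its range. It therefore has width at least $N$.

# Appendices

## A Proof of Theorem 3

### A.1 Distortion Below Two

Fix $J$ and a large even $N$. Use two uniformly weighted blocks of mass $1/2$. The first is $[N]$, whose elements move uniformly within it. The second contains $J+1$ copies of each set $U\subset[N]$ of size $N/2$. Each copy moves to a uniform element of $U$. This satisfies (5.1) for $c\le1/4$.

Extend $f\in\mathbb R^N$ to a function $\tilde f$ on $\mathbb Z$ by assigning to each copy of $U$ the average of $f$ over $U$. Given $\mathrm K'$, choose a vertex of the polytope

$$\Big\{f\in[-1,1]^N:\ \sum_yf(y)=0,\ \mathrm K'\tilde f=0\Big\}.$$

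All but at most $J+1$ of its entries are $\pm1$. Since the entries sum to zero, at least $N/2-J-1$ of them equal one. Some $U$ therefore has average at least $1-4(J+1)/N$.

By counting dimensions, there is a function $g$ supported on the copies of this $U$ with $\mathrm K'g=0$ and $\max g=\|g\|=1$. No row enters the second block, so $\mathrm Sg=0$. The function $q=\tilde f+g$ satisfies

$$\mathrm K'q=0,\qquad\mathcal E(q)\le1,\qquad\|q\|\ge2-4(J+1)/N.$$

For large $N$ it is a witness. This proves (i).

### A.2 Distortion Below $k+1$

Theorem A of Tikhomirov and Youssef (2019) implies the following. For each $\alpha\in(0,1)$ there is $L\ge1$ such that, for large even $N$ and $N^\alpha\le d\le N/2$, some simple $d$-regular graph on $[N]$ has all nontrivial adjacency eigenvalues at most $L\sqrt d$ in absolute value.

Put $\zeta=1-D/(k+1)$ and $N=N(d)=2\lceil d^k/\zeta\rceil$. Choose the largest $d$ with $d/N(d)\ge(k+2)c$. Then $N\asymp c^{-k/(k-1)}$ as $c\to0$. Apply the cited theorem with $\alpha=1/(2k)$. The random-walk matrix $P$ of the graph satisfies

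$$\|P^t-\Pi\|_{\rm op}\le(L/\sqrt d)^t,\qquad t\ge0,$$

where every entry of $\Pi$ is $1/N$.

Let $\mathbb Z$ consist of layers $\{t\}\times[N]$, $0\le t\le k$, and one absorbing sink. Weight these $k+2$ blocks equally, and uniformly within each layer. The chain moves from one layer to the next according to $P$, and from layer $k$ to the sink. The choice of $d$ gives (5.1).

Suppose that $\mathrm K'$, with rows $\nu_1,\dots,\nu_J$, has no witness. Then $|q(0,x)|\le\|\mathrm K'q\|+D\|q-\mathrm Sq\|$ for all $q$ and $x$. By the Hahn–Banach theorem, there are $w(x)\in\mathbb R^J$ and $\sigma_x\in\mathbb R^{\mathbb Z}$ such that, for all $q$,

$$q(0,x)=\sum_jw_j(x)\nu_j(q)+\sigma_x(q-\mathrm Sq),\qquad\|w(x)\|_1\le1,\quad\|\sigma_x\|_1\le D. \tag{A.1}$$

Fix $t\le k$, and let $q_y(z)$ be the probability that the chain started at $z$ visits $(t,y)$. Then $q_y-\mathrm Sq_y$ is the indicator of $(t,y)$, and $\sum_yq_y\le1$. Put $\alpha_j(x)=|w_j(x)|$ and $\beta_j(y)=|\nu_j(q_y)|$. Since $\mathrm K'$ is nonexpansive, $\|\beta_j\|_1\le1$. Also, $\sum_j\|\alpha_j\|_1\le N$.

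Substituting $q_y$ in (A.1) gives $\sigma_x(t,y)\ge P^t(x,y)-\sum_j\alpha_j(x)\beta_j(y)$. Every nonzero entry of $P^t$ is at least $d^{-t}$, so

$$|\sigma_x(t,y)|\ge P^t(x,y)\Big(1-\sum_jM_j(x,y)\Big),\qquad M_j(x,y):=\min\{1,d^t\alpha_j(x)\beta_j(y)\}. \tag{A.2}$$

Write $P^t=\Pi+(P^t-\Pi)$, and apply Lemma 6 to the second term. With the entrywise inner product,

$$\sum_j\langle P^t,M_j\rangle\le\sum_j\Big(\frac{d^t}N\|\alpha_j\|_1+L^t\sqrt{\|\alpha_j\|_1}\Big)\le d^t+L^t\sqrt{JN}.$$

Summing (A.2) over $y$ and $t$, and averaging over $x$, yields

$$D\ge(k+1)\Big(1-d^k/N-L^k\sqrt{J/N}\Big).$$

Since $d^k/N\le\zeta/2$, we obtain $J\ge\zeta^2N/(4L^{2k})$. Every narrower $\mathrm K'$ has a witness, which proves (ii). ∎

## B Auxiliary Results

### B.1 Continuous Reconstruction Weights

**Lemma 5.** *Suppose that each $z$ has a weight vector $w^z\in\Delta$ satisfying (4.2). Then, for every $\eta>0$, some continuous $w:\mathbb Z\to\Delta$ satisfies (4.2) with $a+\eta$ in place of $a$.*

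*Proof.* The operator $\mathrm S$ is compact. Hence $\mathcal N=\ker(I-\mathrm S)$ is finite-dimensional and $I-\mathrm S$ has closed range. There is thus $C<\infty$ such that every $q$ can be written as $v+u$ with $v\in\mathcal N$ and $\|u\|\le C\mathcal E(q)$. Define

$$F(y)=\{w\in\Delta:\ w\cdot\mathrm K'v=v(y)\text{ for all }v\in\mathcal N\}.$$

By (4.2), $F(y)$ contains $w^y$. It is the solution set of a fixed finite system of linear inequalities whose right-hand side is continuous in $y$. By Hoffman (1952), nonempty solution sets of such a system are Lipschitz in the right-hand side for the Hausdorff distance. The Euclidean projection $w^z(y)$ of $w^z$ onto $F(y)$ is therefore continuous in $y$, and $w^z(z)=w^z$.

Fix $z$, and put $E_y(q)=\mathrm S^tq(y)-w^z(y)\cdot\mathrm K'q$. This functional vanishes on $\mathcal N$. The image of the unit ball under $\mathrm S^t$ is equicontinuous, so $E_y\to E_z$ in operator norm as $y\to z$. Since $\mathcal E(u)=\mathcal E(q)$, all $y$ in a neighborhood of $z$ satisfy

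$$|E_y(q)|=|E_y(u)|\le\big(a+C\|E_y-E_z\|_{\rm op}\big)\mathcal E(q)\le(a+\eta)\mathcal E(q)$$

for every $q$. Cover $\mathbb Z$ by finitely many such neighborhoods, and combine the maps $w^z(\cdot)$ by a continuous partition of unity. Convex combinations preserve both the bound and membership in $\Delta$. ∎

### B.2 Truncated Rank-One Matrices

**Lemma 6.** *Let $\alpha,\beta$ be nonnegative vectors and $M(x,y)=\min\{1,\alpha(x)\beta(y)\}$. Every real matrix $E$ satisfies $|\langle E,M\rangle|\le\|E\|_{\rm op}\sqrt{\|\alpha\|_1\|\beta\|_1}$.*

*Proof.* Let $\xi$ be a Cauchy variable with scale $1/2$. For $u>0$, its characteristic function gives

$$\min\{1,u\}=\sqrt u\,e^{-|\log u|/2}=\mathbb E\,u^{1/2+i\xi}.$$

Thus $M$ is the expectation of the rank-one matrix with entries $\alpha(x)^{1/2+i\xi}\beta(y)^{1/2+i\xi}$, where powers of zero are zero. Its two factors have Euclidean norms $\sqrt{\|\alpha\|_1}$ and $\sqrt{\|\beta\|_1}$. Bounding the bilinear form for each $\xi$ and taking expectations proves the claim. ∎
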